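# Randomly Spread CDMA with Subexponentially Many Users: A Nonasymptotic Decoupling Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal detection in the real-valued code-division multiple-access (CDMA) channel with $K$ users, spreading factor $L$ and i.i.d. Gaussian chips. The inputs are independent and have finite power. They are otherwise arbitrary and may change with $K$ and $L$. In this setting, the decoupling principle and the spectral efficiency formulas of Guo and Verdú are proved as finite-size inequalities with absolute constants.

Suppose that the total received power per chip is bounded and that $\tau=\log(KL)/L\to0$. Then the formula for joint decoding holds with error $O(\sqrt\tau\log(1/\tau))$. For $K\ge L^2$ this is the worst-case error up to the logarithmic factor, and the formula can fail once $K$ is exponential in $L$. Under the same assumptions and away from phase transitions, any fixed number of users see independent single-user Gaussian channels, up to a vanishing error in total variation. For every such population of users, this holds for all but a vanishing fraction of the spreading factors between $L$ and $2L$.

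## I. Introduction

Let $K$ users share $L$ chips by means of random signatures, and let the receiver know the signatures and the input distributions. Guo and Verdú [1], building on Tanaka [2], found a simple description of this system. Each user effectively sees a scalar Gaussian channel whose signal-to-noise ratio (SNR) is reduced by a common factor $\eta$, the multiuser efficiency. The same number determines the spectral efficiency under joint and separate decoding. This *decoupling principle* was derived by the replica method, with the load $K/L$, the input distribution and the SNR distribution held fixed as $L\to\infty$.

### A. How Many Users?

The fixed-load regime is now well understood for optimal detection. Early proofs used sparse signatures [3], [4]. For Gaussian signatures, the formulas for mutual information and mean-square error were proved by Reeves and Pfister [5] and by Barbier, Macris, Dia and Krzakala [6], and then for generalized linear models in [7]. Sáenz and Sur [8] recently described finite-dimensional posterior marginals at fixed load, for strongly log-concave priors that may be mismatched.

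Many systems lie outside this regime. In a many-access channel [9], the users far outnumber the chips and most of them are silent. Received powers may differ by factors that grow with the system, and constellations may grow with the SNR.

Results beyond fixed load treat particular families. Luneau, Barbier and Macris [10] prove a replica formula for sparse inputs with activity probability of order $K^{-b}$, $b<1/9$; see also Truong [11]. Reeves, Xu and Zadik [12] prove an all-or-nothing transition for very sparse binary inputs at large SNR. Cheng and Montanari [13] give a dimension-free theory of ridge regression, which is a linear detector.

This paper shows that, with Gaussian chips and optimal detection, no scaling regime needs to be chosen. The error in the joint-decoding formula is bounded using only $L$ and the logarithms of $K$ and of the total power. At bounded total power, $\log K=o(L)$ is necessary and sufficient for that formula to hold uniformly over independent inputs. The decoupling error depends, in addition, on the distance from a phase transition. To our knowledge, neither the uniform statements nor the threshold has been established before.

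The results strengthen Claims 2 and 3 of [1], and Claim 1 in the case where the postulated distribution is the true one. Mismatched detectors are not treated. Gaussian chips are a restriction relative to [1], and Section V shows that some restriction on the chips is needed at this level of generality.

### B. Limits vs. Inequalities

The proof exchanges chips, one at a time, for Gaussian side information about the inputs. Several ingredients come from earlier work:

- Interpolation between the vector channel and scalar channels is central to [6], [7].
- Adding one measurement and applying a conditional central limit theorem is the method of [5], [14].
- Obtaining concentration at a point where a smooth function touches the free energy is an idea of Mourrat [15].
- Rotating the observation to isolate a few coordinates is due to van den Boom, Reeves and Dunson [16].

Three further points make the argument uniform. The variance of the information density is bounded by its mean times a logarithm. The touching function is the replica potential of the chips already removed, so it selects the correct scale of side information automatically. Finally, the entropy of a new chip is estimated to second order, even when the noise is negligible compared with the interference.

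Section II gives the model and the results. Section III introduces the tools, and Section IV contains the proofs. Section V shows where the formulas fail, and Section VI concludes.

## II. Model and Summary of Results

Logarithms are natural. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The constants in $O(\cdot)$ in Sections III–V are also absolute. Total variation distance is denoted by $\mathsf{TV}$.

### A. System Model

Let $K\ge1$, $L\ge2$, and
$$Y=Sx+N. \tag{1}$$
The $L\times K$ matrix $S$ has i.i.d. $\mathcal N(0,1/L)$ entries, and $N\sim\mathcal N(0,\mathbf I)$. The real inputs $x_1,\dots,x_K$, the matrix $S$ and the noise $N$ are mutually independent. Received amplitudes are absorbed into the inputs, whose laws may differ from user to user. We assume only that $\mathsf{snr}_k=\mathsf Ex_k^2<\infty$. The total power per chip is
$$P=\frac1L\sum_{k=1}^K\mathsf{snr}_k .$$

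The posterior mean estimate is $\langle x\rangle=\mathsf E[x\mid Y,S]$. Following [1], a conditionally independent sample $x'$ from the posterior is called the *retrochannel* output. The spectral efficiencies under joint and separate decoding are
$$\mathsf C_{\rm joint}=\frac1LI(x;Y\mid S),\qquad \mathsf C_{\rm sep}=\frac1L\sum_kI(x_k;Y\mid S).$$
Both are averaged over $S$. In the second, each single-user decoder is supplied with its user's posterior marginal.

### B. Multiuser Efficiency and Error Parameters

Let $I_k(\gamma)$ and $\mathsf{mmse}_k(\gamma)$ be the mutual information and the minimum mean-square error when $x_k$ is observed in $\mathcal N(0,1/\gamma)$ noise. Put
$$F=\sum_kI_k,\qquad g(\gamma)=\tfrac12(\gamma-1-\log\gamma),\qquad \Psi=\frac FL+g,\qquad \mathsf C_*=\min_{\gamma>0}\Psi(\gamma).$$
The *multiuser efficiency* $\eta$ is any minimizer of the potential $\Psi$. By the I-MMSE relation [17], it solves the fixed-point equation of [1],
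$$\eta^{-1}=1+\frac1L\sum_k\mathsf{mmse}_k(\eta). \tag{2}$$
Thus $(1+P)^{-1}\le\eta\le1$. Since $F(\gamma)\le\gamma LP/2$, we also have $\mathsf C_*\le\frac12\log(1+P)$.

The finite-size error is measured by $\Delta$, where
$$M=\log(e+P),\qquad T=M+\log(KL),\qquad \sigma=\sqrt{T(L\mathsf C_*+T)},$$
$$\Delta=\frac\sigma L\Big(M+\log\Big(1+\frac L\sigma\Big)\Big). \tag{3}$$
Note that $1\le M\le T\le\sigma\le L\Delta$. Both $\Delta$ and $M\Delta$ tend to zero as $L\to\infty$ in either of the following cases:

- $P$ is bounded and $\log K=o(L)$;
- $K$ and $P$ are at most $\exp(L^{1/7})$.

At a phase transition, distant values of $\gamma$ nearly tie for the minimum of $\Psi$. To account for this, define
$$\Omega(\alpha)=\sup_{\gamma>0}\Big\{\Big|\log\frac\gamma\eta\Big|-\frac{\Psi(\gamma)-\mathsf C_*}{\alpha}\Big\},\qquad \varepsilon=\inf_{0<\alpha\le1/4}\Big\{\Omega(\alpha)+\alpha+\frac\Delta\alpha\Big\}. \tag{4}$$
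Here $\Omega\ge0$ and $\varepsilon\ge\Delta$. All these quantities are computed from scalar channels.

### C. Main Results

All statements in this subsection concern the model of Section II-A.

#### 1) The Decoupling Principle

**Theorem 1.** *Let $A$ be a set of $\ell$ users, $1\le\ell\le L$, and let $\Pi$ project onto the orthogonal complement of their signatures. There is a statistic $Z=Z(Y,S)\in\mathbb R^A$ such that:*

*(a) $(Z,\Pi Y,S)$ determines $Y$;*

*(b) $Z=x_A+\xi$, where $(\xi,\Pi Y,S)$ is a function of $S$, $N$ and the inputs outside $A$;*

*(c) the noise $\xi$ satisfies*
$$\mathsf E\,\mathsf{TV}\big(P_{\xi\mid\Pi Y,S},\ \mathcal N(0,\eta^{-1}\mathbf I)\big)\lesssim(\ell^3\varepsilon)^{1/4}.$$

Up to this error, the receiver observes $\ell$ independent Gaussian channels together with irrelevant data. The error is the same for every transmitted value of $x_A$. The next corollary gives the form stated in [1]. Let $\pi_k(\cdot\mid z)$ be the posterior of $x_k$ in the scalar channel with noise variance $1/\eta$.

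**Corollary 1.** *(a) In the setting of Theorem 1,*
$$\mathsf E\,\mathsf{TV}\Big(P_{x_A\mid Y,S},\ \prod_{k\in A}\pi_k(\cdot\mid Z_k)\Big)\lesssim(\ell^3\varepsilon)^{1/4}.$$

*(b) Let $\mathsf{snr}_k>0$. Consider the conditional law of $(x_k,x_k',\langle x_k\rangle)/\sqrt{\mathsf{snr}_k}$ given $S$. Its bounded-Lipschitz distance from the law of the corresponding triple in the scalar channel has expectation $\lesssim\varepsilon^{1/8}$.*

*(c) The variable $D=\eta\big(1+\|x-x'\|^2/(2L)\big)$ satisfies $\mathsf E\min\{1,(D-1)^2\}\lesssim\varepsilon^{1/4}$.*

Phase transitions are rare whenever $M\Delta$ is small, whatever the inputs are.

**Proposition 1.** *Let $\varepsilon_n$ be the value of (4) for spreading factor $n$ and inputs $\sqrt{n/L}\,x_k$, so that every user keeps the same energy per chip. Then*
$$\frac1L\sum_{n=L}^{2L}\min\{1,\varepsilon_n\}\lesssim\sqrt{M\Delta}.$$

#### 2) Spectral Efficiency

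The formula for joint decoding holds even at a phase transition.

**Theorem 2.** *For an absolute constant $c$,*
$$\mathsf C_*-c\Delta\ \le\ \mathsf C_{\rm joint}\ \le\ \mathsf C_*+\frac{1+\log L}{2L}.$$

When $K\gg L$, the errors in Theorem 1 cannot simply be summed over the users. The single-user formula nevertheless remains accurate after summation.

**Theorem 3.** *We have*
$$\frac1L\sum_{k=1}^K\big|I(x_k;Y\mid S)-I_k(\eta)\big|\lesssim(1+\mathsf C_*)\,\varepsilon .$$
*Consequently, $|\mathsf C_{\rm joint}-\mathsf C_{\rm sep}-g(\eta)|\lesssim(1+\mathsf C_*)\varepsilon$.*

The dependence on $K$ in Theorem 2 is nearly optimal.

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Whenever $L\ge c_0$ and $K\ge c_0L$, some independent inputs with $P\le2$ satisfy*
$$\mathsf C_*-\mathsf C_{\rm joint}\ge c_1\min\Big\{1,\sqrt{\log(K/L)/L}\Big\}.$$

Consider the supremum of $|\mathsf C_{\rm joint}-\mathsf C_*|$ over independent inputs with $P\le2$. By Theorems 2 and 4, it tends to zero as $L\to\infty$ if and only if $\log K=o(L)$. For $L^2\le K\le e^L$, it is of order $\sqrt{\log K/L}$ up to a factor $\log(2L/\log K)$.

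### D. Recovering Known Results

Suppose that $P$ is bounded, $\log K=o(L)$, and $\Psi$ converges uniformly on compact subsets of $(0,\infty)$ to a function with a unique minimizer. Since $\Psi\ge g$, the supremum in (4) can be restricted to a fixed compact set. Letting $L\to\infty$ and then $\alpha\to0$ shows that $\varepsilon\to0$.

*Fixed load.* Take a fixed limiting load, a fixed symbol distribution, and i.i.d. SNRs with finite mean. Conditionally on the SNRs, $\Psi$ converges almost surely by the law of large numbers. For Gaussian chips, we recover the joint-decoding formula of [1], and decoupling whenever the limiting minimizer is unique.

*Rarely active users.* Let $x_k=a\ge1$ with probability $p$, and $x_k=0$ otherwise. Let $p\to0$, with $P$ fixed, $\log K=o(L)$ and $2a^{-2}\log(1/p)\to\gamma_c$. By (23) below,
$$\Psi(\gamma)\to\tfrac P2\min\{\gamma,\gamma_c\}+g(\gamma).$$
Corollary 1(c) shows that $\|x-x'\|^2/(2L)$ tends in probability to $0$ if $P\gamma_c<\log(1+P)$, and to $P$ if $P\gamma_c>\log(1+P)$. This is the all-or-nothing phenomenon of [10], [12].

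## III. Chips and Side Information

### A. An Enlarged Channel

Extend (1) by further independent rows, keeping the chip variance $1/L$. Let $B$ be an independent standard Brownian motion in $\mathbb R^K$. The data $\mathcal D_{n,\lambda}$ consist of the first $n$ rows of $(S,Y)$ and the path $(tx+B_t)_{t\le\lambda}$. The path is equivalent to observing each input in noise of variance $1/\lambda$.

Write $I_{n,\lambda}=I(x;\mathcal D_{n,\lambda})$, so that $I_{0,\lambda}=F(\lambda)$ and $I_{L,0}=L\mathsf C_{\rm joint}$. The information density $\imath_{n,\lambda}$ is the logarithm of the density of the posterior with respect to the prior, evaluated at $x$. Its mean is $I_{n,\lambda}$. Denote the posterior mean and covariance by $\bar x_{n,\lambda}$ and $\Sigma_{n,\lambda}$.

We apply standard Gaussian-channel identities conditionally on the chips. For $\lambda>0$ [17], [18],
$$\partial_\lambda I_{n,\lambda}=\tfrac12\mathsf E\operatorname{tr}\Sigma_{n,\lambda},\qquad \partial_\lambda^2I_{n,\lambda}=-\tfrac12\mathsf E\operatorname{tr}\Sigma_{n,\lambda}^2. \tag{5}$$
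For $\lambda'<\lambda$, the likelihood-ratio formula [19] gives
$$\imath_{n,\lambda}-\imath_{n,\lambda'}=\frac12\int_{\lambda'}^\lambda\|x-\bar x_{n,t}\|^2dt+\int_{\lambda'}^\lambda(x-\bar x_{n,t})\cdot dB_t. \tag{6}$$
The rows are i.i.d. given $x$, so $I_{n,\lambda}$ is nondecreasing and concave in $n$. The Gaussian bound on entropy gives
$$I_{n+1,\lambda}-I_{n,\lambda}\le\tfrac12\log\big(1+\mathsf E\operatorname{tr}\Sigma_{n,\lambda}/L\big). \tag{7}$$

### B. Self-Averaging

The number of users enters the following bound only through its logarithm.

**Lemma 1.** *If $n\le2L$ and $\lambda\le3$, then $\operatorname{Var}\imath_{n,\lambda}\lesssim T(I_{n,\lambda}+1)$.*

*Proof.* The variable $\imath=\imath_{n,\lambda}$ is a function of $K+n$ independent blocks. The user blocks are the pairs $(x_k,B^{(k)})$, where $B^{(k)}$ is the $k$th coordinate of $B$. The chip blocks are the rows of $(S,N)$.

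To user $k$, attach the information density $\jmath$ between $x_k$ and $\mathcal D_{n,\lambda}$. To chip $i$, attach the conditional information density $\jmath$ between $x$ and $Y_i$ given all the other data. By the chain rule, $\imath-\jmath$ is the information density of the system with that user or chip deleted. It does not depend on the corresponding block. The Efron–Stein inequality [20] therefore gives
$$\operatorname{Var}\imath\le\sum_{\rm blocks}\mathsf E\jmath^2 .$$

The means $\mathsf E\jmath$ of the user blocks sum to at most $I_{n,\lambda}$, because the inputs are independent. The same holds for the chip blocks, by concavity in $n$.

Next we bound the upper tail of $\jmath$. Consider a scalar channel with unit Gaussian noise, input power $b$ and output density $p$. Its information density is at most $-\log p(y)$. By Hölder's inequality,
$$\mathsf Ee^{\jmath/3}\le\int p^{2/3}\le\Big(\int(1+y^2)p\Big)^{2/3}\Big(\int(1+y^2)^{-2}\Big)^{1/3}\lesssim1+b .$$
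For a chip this applies conditionally, with $\mathsf Eb=P$. For a user, revealing all other inputs can only increase $\mathsf Ee^{\jmath/3}$, by data processing for the Rényi divergence of order $4/3$. What remains is a scalar channel with $b=(\lambda+\|s_k\|^2)\mathsf{snr}_k$, where $s_k$ is the signature on the first $n$ chips. Here $\mathsf Eb\le5LP$. In both cases, $\mathsf Ee^{\jmath/3}\lesssim e^T$.

For every real $u$,
$$u^2\lesssim T(u+e^{-u}-1)+(u-6T)_+^2 .$$
Since $\mathsf Ee^{-\jmath}\le1$, we obtain $\mathsf E\jmath^2\lesssim T\,\mathsf E\jmath+e^{-T}$. Sum over the blocks and use $(K+n)e^{-T}\lesssim1$. ∎

### C. Trading Chips for Side Information

Put $G_r(\lambda)=r\,g(\lambda L/r)$ for $r>0$, and $G_0(\lambda)=\lambda L/2$. For integers $n,r\ge0$, define
$$U(n,r)=\inf_{\lambda>0}\{I_{n,\lambda}+G_r(\lambda)\},\qquad J(r)=U(0,r).$$
Thus $U(n,r)$ treats $n$ chips exactly and $r$ more by the replica formula. In particular, $U(n,0)=I_{n,0}$ and $J(L)=L\mathsf C_*$. We will show that $U(n,r)$ depends essentially on $n+r$ alone.

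With $v=r/(\lambda L)$, we have for $r>0$ and $j\ge-r$
$$0\le G_{r+j}(\lambda)-G_r(\lambda)-\frac j2\log v\le\frac{j^2}{2r}, \tag{8}$$
because the middle expression equals $\frac12[(r+j)\log(1+j/r)-j]$.

For $r\ge1$, the infimum defining $U(n,r)$ is attained. We call a minimizer $\lambda$ a *contact point*. By (5), the first- and second-order conditions there are
$$v=\frac r{\lambda L}=1+\frac{\mathsf E\operatorname{tr}\Sigma_{n,\lambda}}L\in[1,1+P],\qquad \mathsf E\operatorname{tr}\Sigma_{n,\lambda}^2\le\frac{(Lv)^2}r. \tag{9}$$
For $|u|\le1/2$, minimality also gives
$$I_{n,\lambda(1+u)}-I_{n,\lambda}+\frac{\lambda Lu}2\ \ge\ \frac r2\log(1+u)\ \ge\ \frac r2(u-u^2). \tag{10}$$

**Lemma 2.** *For $n+r\ge1$,*
$$U(n,r)\le J(n+r)+\tfrac12\big(1+\log(n+r)\big).$$
*This also holds for dependent inputs of finite power.*

*Proof.* At a contact point, (7)–(9) give
$$U(n+1,r-1)\le I_{n+1,\lambda}+G_{r-1}(\lambda)\le U(n,r)+\frac1{2r}.$$
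Sum these inequalities, starting from $(0,n+r)$. ∎

## IV. Proofs

### A. The Entropy of One More Chip

The main estimate says that (7) is nearly an equality at a contact point.

**Lemma 3.** *Let $n+r\le2L$ and $r\ge32\sigma$. At a contact point $\lambda$ for $(n,r)$,*
$$\frac12\log v-(I_{n+1,\lambda}-I_{n,\lambda})\lesssim\frac\sigma r+M\frac{\sigma^2}{r^2}.$$

*Proof.* We drop the index $n$. Write $\mathcal D$, $\pi$, $\bar x$, $\Sigma$ for the data, posterior, mean and covariance at $\lambda$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

By (9), $\lambda\le2$. Using the trial point $(n+r)\eta/L$ and the concavity of $F$, we get $J(n+r)\le2L\mathsf C_*$. Lemma 2 then gives $I_\lambda\le2L\mathsf C_*+T$. By concavity in $\lambda$ and Lemma 1,
$$I_t\lesssim\sigma^2,\qquad\operatorname{Var}\imath_t\lesssim\sigma^2\qquad(t\le3\lambda/2). \tag{11}$$

For an estimator $\hat x$, let $Q(\hat x)=(1+\|x-\hat x\|^2/L)/v$. Put $Q=Q(\bar x)$, so that $\mathsf EQ=1$. We will use the identity
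$$\frac{ru}2Q(\hat x)=\frac{\lambda Lu}2+\frac{\lambda u}2\|x-\hat x\|^2. \tag{12}$$

*Step 1: the error is rarely too small.* Let $0<u\le1/2$. Passing from $\lambda$ to $\lambda(1+u)$ amounts to observing $\tilde Y=\sqrt{\lambda u}\,x+W$, with fresh standard Gaussian $W$. Put $\jmath=\imath_{\lambda(1+u)}-\imath_\lambda$.

Let $e^\Lambda$ be the ratio of the $\mathcal N(\sqrt{\lambda u}\,\bar x,\mathbf I)$ density to the conditional density of $\tilde Y$ given $\mathcal D$, evaluated at $\tilde Y$. Then
$$\Lambda=\jmath-\frac{\lambda u}2\|x-\bar x\|^2-\sqrt{\lambda u}\,W\cdot(x-\bar x).$$
Since $\mathsf Ee^\Lambda=1$, we have $\|\Lambda_+\|_2\lesssim1$. The last term has second moment $\lambda u\,\mathsf E\operatorname{tr}\Sigma\le I_\lambda$, by (5) and concavity. Hence (10)–(12) imply
$$\|(1-u-Q)_+\|_2\lesssim\frac\sigma{ru}.$$
Put $u_0=\sqrt{\sigma/r}$. The choices $u=u_0$ and $u=1/2$ give
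$$\|(1-Q)_+\|_2\lesssim u_0,\qquad\mathsf P(Q<1/4)\lesssim\sigma^2/r^2. \tag{13}$$

*Step 2: the error is rarely too large.* Let $\hat x$ be the average of $\bar x_t$ over $t\in[\lambda(1-u_0),\lambda]$. It is a function of $\mathcal D$. By convexity, (6) and (12),
$$\frac{ru_0}2Q(\hat x)\le\frac{\lambda Lu_0}2+\imath_\lambda-\imath_{\lambda(1-u_0)}-\int_{\lambda(1-u_0)}^\lambda(x-\bar x_t)\cdot dB_t .$$
The right side has mean at most $\frac r2(u_0+u_0^2)$, by (10) with $u=-u_0$. The stochastic integral has variance at most $2I_\lambda$. So by (11), the right side has standard deviation $\lesssim\sigma$. It follows that $\|(Q(\hat x)-1)_+\|_2\lesssim u_0$.

Let $b=\|\hat x-\bar x\|^2/(Lv)$. Then
$$0\le b=\mathsf E[Q(\hat x)-Q\mid\mathcal D]\le\mathsf E[(Q(\hat x)-1)_++(1-Q)_+\mid\mathcal D],$$
so $\|b\|_2\lesssim u_0$. Moreover,
$$Q=Q(\hat x)-b-\frac{2(x-\bar x)\cdot(\bar x-\hat x)}{Lv}.$$
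By (9), the last term has second moment at most
$$\frac{4\,\mathsf E\big[b\sqrt{\operatorname{tr}\Sigma^2}\big]}{Lv}\lesssim\frac{u_0}{\sqrt r}\le u_0^2 .$$
Together with (13), this proves
$$\mathsf E(Q-1)^2\lesssim\sigma/r. \tag{14}$$

*Step 3: the posterior has little mass near $x$.* Let
$$\mathcal B=\{x':1+\|x-x'\|^2/L\le v/8\}.$$
Take $u=1/2$ in Step 1. We have
$$e^{-\jmath}=\int\exp\Big(-\frac{\lambda u}2\|x-x'\|^2-\sqrt{\lambda u}\,W\cdot(x-x')\Big)\pi(dx').$$
Restrict the integral to $\mathcal B$, apply Jensen's inequality, and average over $W$. This gives
$$\mathsf E[\jmath\mid x,\mathcal D]+\frac{\lambda Lu}2\le-\log\pi(\mathcal B)+\frac r{32}.$$
The left side has mean at least $r/8$ by (10), and variance $\lesssim\sigma^2$ by (11). By Chebyshev's inequality and (13), the event
$$\mathcal G=\{Q\ge1/4,\ \pi(\mathcal B)\le e^{-r/16}\}\quad\text{satisfies}\quad\mathsf P(\mathcal G^c)\lesssim\sigma^2/r^2. \tag{15}$$

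*Step 4: the new chip.* Let $a\sim\mathcal N(0,\mathbf I/L)$ be the new row, and let $y=a\cdot(x-\bar x)+N_0$ be the centered new chip. Let $p$ be its density given $(a,\mathcal D)$. Then $I_{n+1,\lambda}-I_{n,\lambda}=\mathsf Eh$, where
$$h=-\mathsf E[\log p(y)\mid x,\mathcal D]-\tfrac12\log(2\pi e).$$
The variable $h$ is an average of relative entropies, so $h\ge0$.

Fix $(x,\mathcal D)$ and put $q=vQ$. Then $z=y/\sqrt q$ is standard Gaussian. Define $f(z)=\min\{e^{z^2/2},L\}$. The bound $\mathsf P(z^2/2>t)\le e^{-t}$ gives
$$\mathsf E\log f(z)\ge\tfrac12-\tfrac1L,\qquad\mathsf Ef(z)\lesssim\sqrt{\log L}.$$

For fixed $x'$, let $y'=a\cdot(x'-\bar x)+N_0'$ with independent standard Gaussian noise. Put
$$d^2=\frac{2+\|x-x'\|^2/L}q,\qquad\rho=\frac{(x-\bar x)\cdot(x'-\bar x)}{Lq}.$$
The density of $y-y'$ at zero is $1/(d\sqrt{2\pi q})$. Given $y=y'$, the variable $z$ is centered Gaussian with variance $1-(1-\rho)^2/d^2$. Since $p$ is the $\pi$-mixture of the densities of $y'$ given $a$,
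$$\mathsf E[p(y)f(z)\mid x,\mathcal D]=\frac1{\sqrt{2\pi q}}\int H\,d\pi,\qquad H(x')=\frac{\mathsf E[f(z)\mid y=y']}d.$$
Jensen's inequality now yields
$$h\ge\frac12\log(vQ)-\log\int H\,d\pi-\frac1L. \tag{16}$$

There are two bounds on $H$. From $f(z)\le e^{z^2/2}$ we get $H\le1/|1-\rho|$. Since $f$ is nondecreasing in $|z|$ and the conditional variance is at most one, we also get $H\lesssim\sqrt{\log L}/d$. We apply them in three cases:

- If $|\rho|\le1/2$, then $H\le1+\rho+2\rho^2$.
- If $|\rho|>1/2$ and $x'\notin\mathcal B$, then $d^2\ge1/(8Q)$, so $H\lesssim\rho^2\sqrt{Q\log L}$.
- If $x'\in\mathcal B$, then $d^2\ge2/(vQ)$, so $H\lesssim\sqrt{vQ\log L}$.

The polynomial $1+\rho+2\rho^2$ is positive, and $\int\rho\,d\pi=0$. Hence, on $\mathcal G$,
$$\log\int H\,d\pi\le\int H\,d\pi-1\lesssim\sqrt{Q\log L}\,\Big(\int\rho^2d\pi+\sqrt v\,e^{-r/16}\Big).$$
By (9), $\mathsf E[Q^2\int\rho^2d\pi]\le1/r$. Also $\sqrt v\,e^{-r/16}\lesssim1/r$, because $r\ge32M$. The expectation of the right side over $\mathcal G$ is therefore $\lesssim\sqrt{\log L}/r\le\sigma/r$.

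Finally, $\log Q\ge Q-1-O((Q-1)^2)$ for $Q\ge1/4$. Using $\mathsf EQ=1$, (14) and (15), we get $\mathsf E[1_{\mathcal G}\log Q]\ge-O(\sigma/r)$. Integrate (16) over $\mathcal G$, and use $h\ge0$ on $\mathcal G^c$. The complement costs at most $\frac12M\,\mathsf P(\mathcal G^c)$, and the lemma follows. ∎

### B. Joint Decoding

**Proposition 2.** *For $n+r\le2L$, we have $|U(n,r)-J(n+r)|\lesssim L\Delta$.*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, let $n,r\ge1$ and take a contact point for $(n,r)$. By (8) and concavity in $n$,
$$U(n-1,r+1)-U(n,r)\le\frac12\log v-(I_{n+1,\lambda}-I_{n,\lambda})+\frac1{2r}. \tag{17}$$
The right side is always at most $M$. For $r=0$, the left side is also at most $M$, since
$$U(n-1,1)\le I_{n-1,0}+\min_\lambda\{\lambda LP/2+G_1(\lambda)\}=I_{n-1,0}+\tfrac12\log(1+P).$$
Use these bounds for $r<32\sigma$, and Lemma 3 for larger $r$. Summation gives
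$$J(n+r)-U(n,r)\lesssim M\sigma+\sum_{32\sigma\le j\le2L}\Big(\frac\sigma j+M\frac{\sigma^2}{j^2}\Big)\lesssim L\Delta. \qquad∎$$

Theorem 2 is the case $(n,r)=(L,0)$ of Lemma 2 and Proposition 2.

### C. Decoupling

We first show that a few chips are nearly Gaussian given the others, without any side information.

**Lemma 4.** *Let $1\le\ell\le L$ and $L-\ell\le n\le L$. Replace at most $\ell$ specified inputs by zero. Let $p_0$ be the conditional law of chips $n+1,\dots,n+\ell$, given the first $n$ chips and the first $n+\ell$ rows of $S$. There is a function $\mu$ of the conditioning variables such that*
$$\mathsf E\,\mathsf{TV}\big(p_0,\mathcal N(\mu,\eta^{-1}\mathbf I)\big)\lesssim(\ell^3\varepsilon)^{1/4}.$$
*Here $\eta$ and $\varepsilon$ belong to the original system.*

*Proof.* Choose $\alpha\le1/4$ such that
$$\kappa^2:=\Omega(\alpha)+\alpha+\ell\Delta/\alpha\le2\ell\varepsilon .$$
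It suffices to prove the bound $O(\sqrt{\ell\kappa})$. We may assume $\kappa\le1/10$, and we note that $\alpha L\ge\ell/\kappa^2$.

By (8), for $|j|\le2\alpha L$,
$$J(L+j)=\min_\gamma\Big\{L\Psi(\gamma)-\frac j2\log\gamma\Big\}+O(\alpha^2L).$$
By the definition of $\Omega$, the minimum is within $\alpha L\Omega(\alpha)$ of the value at $\gamma=\eta$.

Let primes refer to the modified system. Its value of $\Delta$ is no larger than the original one. For arguments up to $2L$, we have $0\le J-J'\le\ell T$, because the minimizers are at most $2$ and $I_k(2)\le T$. Proposition 2 therefore gives
$$U'(n_1,r_1)=L\mathsf C_*+\frac{n_1+r_1-L}2\log\frac1\eta+O(\kappa^2\alpha L) \tag{18}$$
whenever $|n_1+r_1-L|\le2\alpha L$.

Put $r=\lfloor\alpha L\rfloor$ and $j=\lceil\kappa\alpha L\rceil$, so that $\ell\le j\le r/2$. Let $\lambda$ be a contact point for $(n,r)$ in the modified system, with $v$ as in (9). By (8),
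$$U'(n,r\pm j)\le U'(n,r)\pm\frac j2\log v+\frac{j^2}{2r}.$$
Comparison with (18) gives
$$|\log(\eta v)|\lesssim\kappa. \tag{19}$$

Next, $I'_{n+j,\lambda}\ge U'(n+j,r-j)-G_{r-j}(\lambda)$, while $I'_{n,\lambda}=U'(n,r)-G_r(\lambda)$. Using (8), (18) and concavity in $n$,
$$I'_{n+\ell,\lambda}-I'_{n,\lambda}\ge\frac\ell j\big(I'_{n+j,\lambda}-I'_{n,\lambda}\big)\ge\frac\ell2\log v-O(\ell\kappa). \tag{20}$$
Similarly, (18) with $r_1=0$ and (19) give
$$I'_{n+\ell,0}-I'_{n,0}\le\frac\ell j\big(I'_{n,0}-I'_{n-j,0}\big)\le\frac\ell2\log v+O(\ell\kappa). \tag{21}$$

Let $p_\lambda$ be the conditional law of the $\ell$ chips when the side information is also given, and let $\mu_\lambda$ be its mean. The mean-square prediction error is $\ell v$. Therefore
$$\mathsf E\,D\big(p_\lambda\,\|\,\mathcal N(\mu_\lambda,v\mathbf I)\big)=\frac\ell2\log v-(I'_{n+\ell,\lambda}-I'_{n,\lambda}),$$
$$\mathsf E\,D(p_\lambda\,\|\,p_0)=(I'_{n+\ell,0}-I'_{n,0})-(I'_{n+\ell,\lambda}-I'_{n,\lambda}).$$
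Both are $O(\ell\kappa)$ by (20) and (21). Pinsker's inequality, the triangle inequality and (19) imply
$$\mathsf E\inf_\mu\mathsf{TV}\big(p_0,\mathcal N(\mu,\eta^{-1}\mathbf I)\big)\lesssim\sqrt{\ell\kappa}.$$
The infimum depends only on $p_0$. Choose $\mu$ to be the first point of a fixed dense sequence that attains it within $\sqrt{\ell\kappa}$. ∎

*Proof of Theorem 1.* Let $S_A$ consist of the signatures in $A$, and put $R=(S_A^\top S_A)^{1/2}$. Choose an orthogonal matrix $V$, depending measurably on $S_A$, such that the first $L-\ell$ rows of $VS_A$ vanish and the last $\ell$ rows form $R$. Then
$$VY=\begin{pmatrix}Y'\\Rx_A+y\end{pmatrix},\qquad\begin{pmatrix}Y'\\y\end{pmatrix}=VS_{A^c}x_{A^c}+VN .$$
The pair $(VS_{A^c},VN)$ is independent of $(S_A,x)$ and has the same law as $(S_{A^c},N)$. Given $S$, observing $\Pi Y$ is equivalent to observing $Y'$. So the conditional law of $y$ given $(\Pi Y,S)$ is the law $p_0$ of Lemma 4, with $n=L-\ell$ and the users in $A$ silenced.

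Define
$$Z=R^{-1}(Rx_A+y-\mu),\qquad\xi=R^{-1}(y-\mu).$$
Parts (a) and (b) hold by construction. Lemma 4 compares the conditional law of $\xi$ with $\mathcal N(0,\eta^{-1}R^{-2})$. The total variation distance between this law and $\mathcal N(0,\eta^{-1}\mathbf I)$ is $\lesssim\|R^2-\mathbf I\|_F$, whose mean is $\lesssim\ell/\sqrt L$. Since $\varepsilon\ge1/L$ and $\ell\le L$, we have $\ell/\sqrt L\le(\ell^3\varepsilon)^{1/4}$. This proves (c). ∎

*Proof of Corollary 1.* Condition on $S$. Compare the law of $(x_A,Z,\Pi Y)$ with the ideal law in which $\xi$ is replaced by independent $\mathcal N(0,\eta^{-1}\mathbf I)$ noise. Their total variation distance $\tau_S$ has mean $\lesssim(\ell^3\varepsilon)^{1/4}$. The ideal posterior is $\prod_{k\in A}\pi_k(\cdot\mid Z_k)$. The distance $t$ between the two posteriors has mean at most $2\tau_S$, which proves (a).

For (b), take $\ell=1$ and append a sample from the respective posterior to each law. The two extended laws can be coupled to agree with probability at least $1-3\tau_S$. The posterior means differ by at most $\sqrt{2ts}$, where $s$ is the sum of the two posterior second moments. On the event of agreement, the law of the observation is dominated by both of its marginals. By the Cauchy–Schwarz inequality, the expected difference on this event is $\lesssim\sqrt{\tau_S\,\mathsf{snr}_k}$. Normalize and average over $S$.

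For (c), use Lemma 4 with $n=L$, $\ell=1$ and no user silenced. Pass $x$ and $x'$ through the same new row with independent noises, obtaining $y$ and $y'$. These are conditionally independent samples from $p_0$. Hence the law of $y-y'$ is within $O(\varepsilon^{1/4})$ of $\mathcal N(0,2/\eta)$. Given $(x,x')$, it is exactly $\mathcal N(0,2D/\eta)$.

Evaluating characteristic functions at $\sqrt\eta$ and $\sqrt{2\eta}$ gives $\mathsf Ee^{-jD}=e^{-j}+O(\varepsilon^{1/4})$ for $j=1,2$. Thus $\mathsf E(e^{-D}-e^{-1})^2\lesssim\varepsilon^{1/4}$, which implies (c). ∎

*Proof of Proposition 1.* We may assume $M\Delta\le1/16$. For $t>0$, let $\gamma_t$ minimize
$$\psi_t(\gamma)=\frac{F(\gamma)}L+\frac\gamma2-\frac t2\log\gamma .$$
Every selection of minimizers is nondecreasing in $t$ and satisfies $t/(1+P)\le\gamma_t\le t$.

For $t=n/L$, the potential of the system with spreading factor $n$ is $s\mapsto\psi_t(ts)/t$, up to an additive constant. Choose $\gamma_t/t$ to be its multiuser efficiency. For the two signs of the logarithm in (4), the supremum is attained at $s=\gamma_{t(1\pm2\alpha)}/t$. Therefore
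$$\Omega_n(\alpha)\le\log\gamma_{t(1+2\alpha)}-\log\gamma_{t(1-2\alpha)}.$$
The total increase of $\log\gamma_t$ on $[1/2,3]$ is $O(M)$. As $n$ runs from $L$ to $2L$, each point lies in $O(\alpha L+1)$ of the intervals $[t(1-2\alpha),t(1+2\alpha)]$. The average of $\Omega_n(\alpha)$ is thus $O((\alpha+1/L)M)$.

These systems have the same $P$, and by concavity of $F$ their values of $\mathsf C_*$ are at most the original one. Hence $\Delta_n\lesssim\Delta$. Take $\alpha=\sqrt{\Delta/M}$ and use $1/L\le\Delta$. ∎

### D. Separate Decoding

*Proof of Theorem 3.* Fix $\alpha\le1/4$ and a set $E$ of users. Form $A\subset E$ by including each member independently with probability
$$\theta=\frac\alpha{2(1+\mathsf C_*)}.$$
Write $F_A=\sum_{k\in A}I_k$. Let $I^-$ be the total mutual information after the users in $A$ are silenced. Let $I^+$ be the total mutual information after an independent twin of each user in $A$ is added, with a fresh signature. Then
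$$I^+-I_{L,0}\ \le\ \sum_{k\in A}I(x_k;Y\mid S)\ \le\ I_{L,0}-I^-. \tag{22}$$
Indeed, the right side equals $I(x_A;Y\mid S)$, and the inputs are independent. The left side is the information about the twins. Expand it by the chain rule, and in the term for the twin of $k$ reveal all other twins and $x_k$. This can only increase that term, and turns it into $I(x_k;Y\mid S)$.

In both modified systems, $K$, $P$ and $\mathsf C_*$ at most double. Theorem 2 gives
$$I^\pm=\min_\gamma\{L\Psi(\gamma)\pm F_A(\gamma)\}+O(L\Delta).$$
The minimizers lie in $[\gamma_0,1]$, where $\gamma_0=1/(1+2P)$.

Let $\gamma_1$ be the largest $\gamma\le1$ with $F(\gamma)\le2L\mathsf C_*$. Then $\eta\in[\gamma_0,\gamma_1]$. Put
$$\zeta=\sup_{[\gamma_0,\gamma_1]}|F_A-\theta F_E| .$$
Bound the supremum by the value at $\gamma_0$ plus the integral of the absolute derivative. Since $I_k(\gamma_0)\le T$ and $0\le I_k'(\gamma)\le1/\gamma$, independence of the selections gives
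$$\mathsf E\zeta\le\sqrt{TF(\gamma_0)}+\int_{\gamma_0}^{\gamma_1}\sqrt{F'(\gamma)/\gamma}\,d\gamma\lesssim\sqrt{TF(\gamma_1)}\lesssim L\Delta .$$

We claim that
$$\min_\gamma\{L\Psi\pm F_A\}\ge L\mathsf C_*\pm\theta F_E(\eta)-\alpha L\Omega(\alpha)-\zeta .$$
On $[\gamma_0,\gamma_1]$, concavity gives $\gamma F_E'(\gamma)\le2L\mathsf C_*$. Therefore
$$\theta|F_E(\gamma)-F_E(\eta)|\le\alpha L\,|\log(\gamma/\eta)|\le L\big(\Psi(\gamma)-\mathsf C_*\big)+\alpha L\Omega(\alpha),$$
which proves the claim in this range. If $\gamma_1<\gamma\le1$, then $F(\gamma_1)=2L\mathsf C_*$. The objective with the plus sign is at least $2L\mathsf C_*$. The objective with the minus sign is at least $(F-F_A)(\gamma_1)\ge L\mathsf C_*-\zeta$. Both bounds suffice.

Insert the claim into (22), average over $A$, and divide by $\theta L$:
$$\frac1L\Big|\sum_{k\in E}\big(I(x_k;Y\mid S)-I_k(\eta)\big)\Big|\lesssim(1+\mathsf C_*)\Big(\Omega(\alpha)+\frac\Delta\alpha\Big).$$
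Apply this to the users with positive summands and to the remaining users, and optimize over $\alpha$. The last assertion of the theorem follows from Theorem 2. ∎

## V. Limits of Validity

### A. Exponentially Many Users

For an input equal to $a\ge1$ with probability $p$ and to $0$ otherwise,
$$I_k(\gamma)=p\Big[\min\Big\{\frac{\gamma a^2}2,\ \log\frac1p\Big\}+O(1+a\sqrt\gamma)\Big]. \tag{23}$$
The upper bound follows from the power and the entropy of the input. For the lower bound, keep only the divergence conditional on $x_k=a$. With $\Lambda\sim\mathcal N(\gamma a^2/2,\gamma a^2)$, this gives
$$I_k(\gamma)\ge-p\,\mathsf E\log(p+e^{-\Lambda})\ge p\big[\mathsf E\min\{\Lambda,\log(1/p)\}-\log2\big],$$
and (23) follows.

*Proof of Theorem 4.* By silencing surplus users, we may assume $K/L\le2^{L/2}$. Set $a^2=2\log_2(K/L)\le L$. For $0\le u\le Ka^2/L$, let $\Psi_u$ be the potential for activity probability $p=uL/(Ka^2)$. The total power per chip is then $u$.

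Mutual information is concave in the input law, so $\Psi_u(\gamma)$ is concave in $u$. By (23), as $K/L\to\infty$,
$$\Psi_u(\gamma)=\frac u2\min\{\gamma,\log2\}+g(\gamma)+o(1),$$
uniformly for $u\in[1/2,2]$ and $\gamma\le1$.

Let $\phi_-(u)$ and $\phi_+(u)$ be the minima of $\Psi_u$ over $(0,\log2]$ and $[\log2,1]$. Both are concave in $u$. On $[1/2,2]$, they converge to $\frac12\log(1+u)$ and $\frac u2\log2$, respectively. They therefore cross at a point $u_*\to1$, where their supergradients tend to $1/4$ and $\frac12\log2$.

Put $\phi=\min\{\phi_-,\phi_+\}$, so that $\phi(u)=\min_\gamma\Psi_u(\gamma)$. For large $K/L$, the two supporting lines at $u_*$ give a number $b$ such that
$$\phi(u)\le\phi(u_*)+b(u-u_*)-0.04\,|u-u_*|\qquad\text{for all }u. \tag{24}$$

Use the inputs with parameter $u_*$, and let $\nu$ be the number of active users. Given $\nu$, each user is active with probability $\nu/K$. Apply Lemma 2 to this dependent prior. The information in parallel scalar channels is at most the sum of the marginal informations, so
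$$\mathsf C_{\rm joint}\le\mathsf E\,\phi(\nu a^2/L)+\frac{H(\nu)+\frac12(1+\log L)}L,$$
where $H(\nu)$ is the entropy of $\nu$.

The binomial variable $\nu$ has mean $u_*L/a^2\in[1/2,2L]$ and success probability at most $1/2$. Thus $H(\nu)\lesssim\log L$. Its second and fourth moments give $\mathsf E|\nu-\mathsf E\nu|\gtrsim\sqrt{\mathsf E\nu}$. By (24), for an absolute constant $c>0$,
$$\mathsf C_*-\mathsf C_{\rm joint}\ge c\,\frac a{\sqrt L}-O\Big(\frac{\log L}L\Big).$$
The first term dominates once $L$ is large. ∎

### B. Binary Chips

Theorem 2 does not extend as stated to all chip distributions. Take $K=L^2$ equiprobable inputs $x_k=\pm L^{9/2}$, so that $\Delta\to0$. If $\gamma\ge L^{-9}$, then $F(\gamma)/L\gtrsim L$. Otherwise, $g(\gamma)\ge\frac92\log L-\frac12$. Hence $\mathsf C_*\ge\frac92\log L-\frac12$ for large $L$.

With chips $\pm1/\sqrt L$, however, each coordinate of $Sx$ takes at most $K+1$ values. The spectral efficiency is then at most $\log(L^2+1)$.

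## VI. Conclusion

For Gaussian spreading and optimal detection, the decoupling principle does not require a fixed load, a fixed input law or a limiting power profile. At bounded total power per chip, it holds away from phase transitions for any subexponential number of independent users. The formula for joint decoding holds throughout that range, including at the transitions, and the range cannot be enlarged.

The exponents in Theorem 1 and the dependence on $\log P$ are not claimed to be optimal. Uniform results for mismatched detectors, and for non-Gaussian chips at bounded power, are not addressed here.
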